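# PORTMANTEAU TESTS WITH A GROWING NUMBER OF LAGS FOR ARMA MODELS WITH INFINITE VARIANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin and McLeod (2008) found the null limit of the Peña–Rodríguez determinant statistic for $n$ stable observations of index $\alpha<2$ and a fixed number $m$ of lags. We obtain the limits of this statistic and of the Box–Pierce statistic at every rate of growth of $m$, up to $m=n-1$, for innovations with regularly varying tails. If $m\to\infty$ and $m/n\to0$, each limit is a positive stable variable divided by the square of an independent one. If $m/n\to c>0$, the determinant converges to a functional of a Poisson process. It follows that the fixed-lag approximation is valid if and only if $m=n^{o(1)}$, and that replacing $\log n$ by $\log(n/m)$ makes it valid if and only if $m=o(n)$. The same limits hold for ARMA residuals. For $m\to\infty$ and $m=o(n)$ we also compare the local powers of the two tests and justify a permutation test that needs no estimate of $\alpha$.

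**Keywords.** ARMA models, Infinite variance, Permutation test, Portmanteau test, Regular variation, Toeplitz determinant

## 1. INTRODUCTION

Davis and Resnick (1986) derived the joint limit of finitely many sample autocorrelations under infinite variance. Runde (1997) applied it to the test of Box and Pierce (1970). Lin and McLeod (2008) treated the test of Peña and Rodríguez (2002) and the residuals of fitted models. These results keep the number of lags fixed. Later diagnostic checks changed the statistic, by trimming the residuals (Lee and Ng, 2010; Cui et al., 2014) or by using their empirical process (Bouhaddioui and Ghoudi, 2012).

Growing numbers of lags were studied by Hong (1996) and Xiao and Wu (2014), who assume at least four moments. Under infinite variance, Can et al. (2010) handled all lags at once, but for linear combinations of autocorrelations with fixed, decaying coefficients. We know of no limit theorem for either portmanteau statistic when the variance is infinite and the number of lags grows.

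The assumptions are set out in §2. In §3 we give the limits for an IID series, the exact range of the fixed-lag approximation and a power comparison. Fitted ARMA models are considered in §4. The proofs are in Appendices A to C.

## 2. REGULARLY VARYING INNOVATIONS

Let $Z,Z_t$ be IID, let $F$ be the law of $|Z|$, and put $\bar F(x)=P(|Z|>x)$. We assume throughout that $\bar F$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, and that

$$E\,Z1\{|Z|\le x\}=O(x\bar F(x)),\qquad x\to\infty. \tag{1}$$

By Karamata's theorem, eqn. (1) is automatic for $\alpha<1$ and is equivalent to $EZ=0$ for $\alpha>1$. For $\alpha=1$ it holds if $Z$ is symmetric. No density or tail balance is assumed. The same theorem gives

$$E|Z|^v1\{|Z|\le x\}=O(x^v\bar F(x)),\qquad v\ge2. \tag{2}$$

The tails are called *Pareto-like* if $\bar F(x)\sim C_0x^{-\alpha}$ with $C_0>0$, as they are for stable laws.

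Choose $a_n$ with $n\bar F(a_n)\to1$. Let $(\Gamma_i)$ and $(\Gamma_i')$ be the arrival times of unit-rate Poisson processes and let $(U_i)$ be IID uniform on $[0,1]$, the three sequences being independent. The points $(t/n,|Z_t|/a_n)$, $t\le n$, converge as a point process to $(U_i,\Gamma_i^{-1/\alpha})$ (Resnick, 1987, Proposition 3.21). By eqn. (2), this holds jointly with

$$a_n^{-2}\sum_{t=1}^n w(t/n)Z_t^2\Rightarrow\sum_i w(U_i)\Gamma_i^{-2/\alpha} \tag{3}$$

for continuous $w$, where $\Rightarrow$ denotes convergence in distribution. Define

$$S_0=\sum_i\Gamma_i^{-2/\alpha},\qquad S=\sum_i(\Gamma_i')^{-2/\alpha},\qquad S^*=\sum_i(1-U_i)(\Gamma_i')^{-2/\alpha}.$$

These variables are positive $\alpha/2$-stable. Since $E(1-U_1)^{\alpha/2}=(1+\alpha/2)^{-1}$, the law of $S^*$ is that of $S/\kappa_\alpha$, where

$$\kappa_\alpha=(1+\alpha/2)^{2/\alpha}\in(2,e).$$

## 3. TESTS FOR RANDOMNESS WITH MANY LAGS

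### *3.1 The Statistics and the Fixed-Lag Limit*

Let $c_k=\sum_{t=1}^{n-k}Z_tZ_{t+k}$ and $r_k=c_k/c_0$. Let $\mathbf R_m=(r_{|j-k|})_{0\le j,k\le m}$, a matrix of order $m+1$. Before normalization, the Box–Pierce and Peña–Rodríguez statistics are

$$Q_m=\sum_{k=1}^m r_k^2,\qquad D_m=1-(\det\mathbf R_m)^{1/m}.$$

For symmetric $Z$ with Pareto-like tails and fixed $m$, Theorem 1 of Lin and McLeod (2008), which rests on Davis and Resnick (1986), gives

$$\Big(\frac n{\log n}\Big)^{2/\alpha}D_m\Rightarrow L_m=\sum_{k=1}^m\frac{m+1-k}m\,\frac{S_k^2}{S_0^2}. \tag{4}$$

Here $S_1,S_2,\ldots$ are IID symmetric $\alpha$-stable, independent of $S_0$, with $P(|S_1|>x)\sim x^{-\alpha}$.

### *3.2 Asymptotic Distributions when $m/n\to0$*

From now on $m=m_n\le n-1$. Define

$$b_n=\inf\big\{x>0:\ nm\,P(|Z_1Z_2|>x,\ |Z_1|\vee|Z_2|\le a_n)\le1\big\},\qquad \delta_n=b_n/a_n^2 .$$

The following theorem is proved in Appendix A.

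**THEOREM 1.** *If $m\to\infty$ and $m/n\to0$, then $\delta_n\to0$ and*

$$\delta_n^{-2}(Q_m,D_m)\Rightarrow(S,S^*)/S_0^2 .$$

*For Pareto-like tails,*

$$\delta_n\sim\Big(\frac mn\log\frac nm\Big)^{1/\alpha}. \tag{5}$$

**Remark 1:** The limit depends on the law of $Z$ only through $\alpha$. The logarithm in eqn. (5) has a simple origin. The statistics are dominated by a few products $Z_sZ_t$ whose factors both lie between $a_m$ and $a_n$ in modulus. For Pareto-like tails, every dyadic scale in this range contributes equally.

### *3.3 Asymptotic Distributions when $m/n\to c>0$*

Put $V_i=\Gamma_i^{-2/\alpha}/S_0$. For $k$-tuples $\mathbf i,\mathbf j$ of positive integers, write $\mathbf i\sim\mathbf j$ if one is a rearrangement of the other. Let $\operatorname{ran}(\mathbf i,\mathbf j)$ be the maximum minus the minimum of the sums $\sum_{l\le h}(U_{i_l}-U_{j_l})$, $0\le h\le k$. Define

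$$M_k(c)=\sum_{\mathbf i\sim\mathbf j}V_{i_1}\cdots V_{i_k}\Big(1-\frac{\operatorname{ran}(\mathbf i,\mathbf j)}c\Big)_+ . \tag{6}$$

**THEOREM 2.** *Let $m/n\to c\in(0,1]$. Almost surely there is a unique probability measure $\Lambda_c$ on $(0,\infty)$ with moments $M_k(c)$, and*

$$(Q_m,D_m)\Rightarrow\Big(\sum_{i<j}V_iV_j1\{|U_i-U_j|\le c\},\ \ 1-\exp\int\log x\,\Lambda_c(dx)\Big).$$

*The second coordinate lies in $(0,1)$ almost surely.*

**Remark 2:** The measure $\Lambda_c$ is the limiting eigenvalue distribution of $\mathbf R_m$. Basak et al. (2014) studied such limits under finite variance. Biswas and Sen (2023) found a random limit for Toeplitz matrices with IID heavy-tailed entries. We share their device of keeping the largest observations and using the rational independence of their limiting positions. Convergence of the eigenvalue distribution does not control the determinant, and the necessary bound on small eigenvalues is Lemma 3.

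### *3.4 Range of Validity of the Fixed-Lag Approximation*

Let $d_K$ denote the Kolmogorov distance between the laws of two variables. Theorem 2 and the next result are proved in Appendix B.

**COROLLARY 1.** *Let $Z$ be symmetric with Pareto-like tails, and let $1\le m_n\le n-1$ be any sequence.*

*(a) $d_K\big((n/\log n)^{2/\alpha}D_m,\,L_m\big)\to0$ if and only if $\log m/\log n\to0$.*

*(b) $d_K\big((n/\log(n/m))^{2/\alpha}D_m,\,L_m\big)\to0$ if and only if $m/n\to0$.*

**Remark 3:** With $m\sim\sqrt n$, critical values taken from eqn. (4) are asymptotically too large by the factor $2^{2/\alpha}$.

### *3.5 Local Power*

**THEOREM 3.** *Let $m\to\infty$ and $m/n\to0$. If the statistics are computed from $X_t=Z_t+\delta_n\sum_{j=1}^qd_jZ_{t-j}$, with $d_1,\ldots,d_q$ fixed, then*

$$\delta_n^{-2}(Q_m,D_m)\Rightarrow\Big(\frac S{S_0^2}+\sum_jd_j^2,\ \ \frac{S^*}{S_0^2}+\sum_jd_j^2\Big).$$

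The proof is in Appendix C. The two shifts are equal, while the null limit of $D_m$ is smaller in law by the factor $\kappa_\alpha$. For the same $m$ and level, the limiting power of $D_m$ therefore equals that of $Q_m$ with $\sum d_j^2$ multiplied by $\kappa_\alpha>2$. This agrees with the ranking that Lin and McLeod (2008) observed by simulation.

## 4. DIAGNOSTIC CHECKS FOR FITTED ARMA MODELS

### *4.1 Asymptotic Distributions for Residuals*

Let $X_t$ be the stationary solution of $\phi(B)(X_t-\mu)=\theta(B)Z_t$. Here $B$ is the backshift operator, and the polynomials $\phi,\theta$ have constant term one and no zeros in $|z|\le1$. Let $\beta$ be the vector of their other coefficients. Given estimates $\hat\beta,\hat\mu$, the residuals solve

$$\hat\theta(B)\hat Z_t=\hat\phi(B)(X_t-\hat\mu),\qquad 1\le t\le n,$$

with $\hat Z_t$ and $X_t-\hat\mu$ replaced by zero for $t\le0$. We assume either that $\hat\mu=\mu$, or that $\alpha>1$ and $\hat\mu-\mu=O_p(a_n/n)$, which is the rate of the sample mean. Write $\hat Q_m,\hat D_m$ for the statistics of the residuals.

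**THEOREM 4.** *(a) If $m\to\infty$, $m/n\to0$ and $\hat\beta-\beta=o_p(\delta_n)$, then $\hat Q_m-Q_m$ and $\hat D_m-D_m$ are $o_p(\delta_n^2)$. Hence Theorem 1 holds for the residuals.*

*(b) If $m/n\to c\in(0,1]$ and $\hat\beta$ is consistent, then Theorem 2 holds for the residuals.*

### *4.2 A Monte-Carlo Permutation Test*

The constant $\delta_n$ is unknown in practice, but it need not be estimated. Draw $N$ independent uniform permutations of the residuals and compute the statistic for each, without refitting. If $k$ of these values are at least as large as the observed one, report the P-value $(k+1)/(N+1)$.

**THEOREM 5.** *Assume the conditions of Theorem 4(a), and let $\hat\beta-\beta=O_p(n^{-\gamma})$ for some $\gamma>1/2$. For either statistic and fixed $N$, the P-value is asymptotically uniform on $\{1/(N+1),2/(N+1),\ldots,1\}$.*

Theorems 4 and 5 are proved in Appendix C.

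**Remark 4:** For Pareto-like tails, all the conditions on $\hat\beta$ follow from $\hat\beta-\beta=O_p((\log n/n)^{1/\alpha})$, because $m\log(n/m)/\log n\to\infty$ in Theorem 1. This is the least squares rate used by Lin and McLeod (2008); see Davis (1996). In contrast with the fixed-lag case, the limits involve neither $\beta$ nor the method of estimation.

## 5. CONCLUDING REMARK

Three questions are not settled here: the case $\alpha=1$ without eqn. (1), the validity of the residual permutation test when $m/n\to c>0$, and rates of convergence. Lin and McLeod (2008) found convergence to be slow at fixed lags, so in practice we would prefer the test of §4.2 to quantiles of the limit laws.

## APPENDIX A: PROOF OF THEOREM 1

Write $b=b_n$ and $\delta=\delta_n$. Positive constants $C,C'$ may change from line to line. Let $\Omega_K=\{\max_{t\le n}|Z_t|\le Ka_n\}$, so that $\limsup P(\Omega_K^c)\le K^{-\alpha}$. Norms $\|\cdot\|_v$ refer to the uniform probability measure $\lambda$ on $[-\pi,\pi]$.

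### *A.1 The Norming Constants*

**LEMMA 1.** *Let $m\to\infty$ and $m/n\to0$. Then $b/(a_na_m)\to\infty$, $\delta\to0$ and $m\bar F(b/a_n)\to0$. For all $x,K>0$, both*

$$nm\,P(|Z_1Z_2|>xb,\ |Z_1|\vee|Z_2|\le Ka_n)\quad\text{and}\quad nm\int_{(xb/(Ka_n),\,Ka_n]}\bar F(xb/y)\,F(dy) \tag{7}$$

*tend to $x^{-\alpha}$. Eqn. (5) holds for Pareto-like tails.*

*Proof.* Let $\Psi(x)=nmP(|Z_1Z_2|>x,\ |Z_1|\vee|Z_2|\le a_n)$. For fixed $x$ and $l$,

$$\Psi(xa_na_m)\ge nm\sum_{j=1}^lP(2^{-j}a_n<|Z|\le2^{1-j}a_n)\,P(2^jxa_m<|Z|\le a_n)\to l(1-2^{-\alpha})x^{-\alpha}.$$

As $l$ is arbitrary, $b/(a_na_m)\to\infty$, and so $m\bar F(b/a_n)\to0$. Also $\Psi(xa_n^2)\le nm\bar F(xa_n)^2\to0$, which gives $\delta\to0$.

The two quantities in eqn. (7) differ by at most $nm\bar F(Ka_n)\bar F(xb/(Ka_n))=o(1)$. Changing the range of integration to $(b/a_n,a_n]$ affects only values of $y$ within a constant factor of an endpoint. The resulting error is $O(nm\bar F(a_n)\bar F(b/a_n))=o(1)$. On the new range $b/y\ge b/a_n\to\infty$, so $\bar F(xb/y)/\bar F(b/y)\to x^{-\alpha}$ uniformly. Both quantities therefore equal $(x^{-\alpha}+o(1))I_n+o(1)$, where

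$$I_n=nm\int_{(b/a_n,\,a_n]}\bar F(b/y)\,F(dy).$$

By the definition of $b$, $\Psi(xb)\le1$ for $x>1$ and $\Psi(xb)>1$ for $x<1$. Hence $I_n\to1$.

For Pareto-like tails, integration by parts gives

$$I_n\sim nmC_0^2b^{-\alpha}\alpha\log(a_n^2/b)\sim(m/n)\,\delta^{-\alpha}\log\delta^{-\alpha}.$$

Inverting this relation yields eqn. (5). $\Box$

### *A.2 The Autocorrelations*

Put

$$\Sigma_m=\sum_{k=1}^m\frac{m+1-k}m\,r_k^2,\qquad g(\omega)=\sum_{k=1}^mr_ke^{\mathrm ik\omega}.$$

**LEMMA 2.** *Let $m\to\infty$ and $m/n\to0$. Then $\delta^{-2}(Q_m,\Sigma_m)\Rightarrow(S,S^*)/S_0^2$ and $\|g\|_4=O_p(\delta)$. Moreover $r_k=o_p(\delta)$ for each fixed $k\ge1$.*

*Proof. Step 1: large products.* Let $\mathcal E$ be the graph on $\{1,\ldots,n\}$ with edges $(s,t)$, $0<t-s\le m$. Fix $\varepsilon,\eta>0$ and consider the indicators

$$I_t=1\{|Z_t|>\eta a_n\},\qquad I_{st}=1\{|Z_sZ_t|>\varepsilon b,\ |Z_s|\vee|Z_t|\le\eta a_n\},\quad(s,t)\in\mathcal E .$$

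Call two indicators neighbours if they share an index. Each is independent of the family of its non-neighbours. By Theorem 1 of Arratia et al. (1989), their sum is within $C(e_1+e_2)$ in total variation of a Poisson variable with the same mean. Here $e_1$ is the sum of products of means over neighbouring pairs, including equal pairs, and $e_2$ is the sum of means of products over distinct neighbours.

The means are $O(1/n)$ and $O(1/(nm))$, and all degrees are at most $2m$, so $e_1=O(1/n)$. Further, $I_sI_{st}=I_tI_{st}=0$, and adjacent edges satisfy

$$EI_{st}I_{su}\le EI_{st}\,\bar F(\varepsilon b/(\eta a_n)).$$

Thus $e_2=O(m\bar F(b/a_n))\to0$.

Mark the vertices by $|Z_t|/a_n$ and the edges by $((t-s)/m,|Z_sZ_t|/b)$. The bounds on $e_1,e_2$ persist when the marks are restricted to finite unions of rectangles. The limiting means follow from Lemma 1, since $nm(|I|+o(1))$ edges have $(t-s)/m$ in a given interval $I\subset[0,1]$. Convergence of means and void probabilities implies convergence to a Poisson process on the disjoint union of the two mark spaces (Resnick, 1987, Proposition 3.22).

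The limit in eqn. (7) does not depend on $K$. On $\Omega_K$, the restriction to factors at most $\eta a_n$ therefore removes an expected number $o(1)$ of edges. Letting $K\to\infty$, we find that the vertex marks and the edge marks converge jointly to the independent processes $(\Gamma_i^{-1/\alpha})$ and $(U_i,(\Gamma_i')^{-1/\alpha})$. By eqn. (2), this holds jointly with $c_0/a_n^2\Rightarrow S_0$.

*Step 2: truncated moments.* Let $A=Ka_n$ and $x_0=\varepsilon b/A$, so that $x_0\to\infty$ and $x_0/A\to0$. Define

$$h(x,y)=\frac{xy}{\varepsilon b}1\{|xy|\le\varepsilon b,\ |x|\vee|y|\le A\},\qquad \ell(x)=mEh(x,Z),\qquad\sigma^2(x)=mEh(x,Z)^2,$$

$$u(x)=\frac x{x_0}1\{|x|\le x_0\},\qquad\rho(x)=m\bar F(\varepsilon b/|x|)1\{x_0<|x|\le A\}.$$

In $h(x,Z)$, the variable $Z$ is truncated at $A$ if $|x|\le x_0$, and at $\varepsilon b/|x|\ge x_0$ if $x_0<|x|\le A$. Eqns. (1) and (2) give

$$|\ell(x)-\chi u(x)|\le C\rho(x),\qquad\sigma^2(x)\le C\rho(x)+Cm\bar F(A)u(x)^2 .$$

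Here $\chi=mA^{-1}EZ1\{|Z|\le A\}=O(m/n)$, and $C$ does not depend on $\varepsilon$ or $K$. The same equations give $|Eu(Z)|+Eu(Z)^2=O(\bar F(x_0))=o(1/m)$. By Lemma 1, $\sup\rho\to0$ and $nE\rho(Z)\to\varepsilon^{-\alpha}$. Consequently

$$\sup|\ell|+\sup\sigma^2\to0,\qquad n|E\ell(Z)|+nE\ell(Z)^2=O(1),\qquad\limsup nE\sigma^2(Z)\le C\varepsilon^{-\alpha}. \tag{8}$$

*Step 3: sums of squares.* Write $c_k=c_k'+c_k''$, where $c_k'$ collects the products exceeding $\varepsilon b$ in modulus. On $\Omega_K$ we have $c_k''=\varepsilon b\sum_th(Z_t,Z_{t+k})$. Each summand is correlated with at most two others, so by eqn. (8),

$$b^{-2}E\Big[1_{\Omega_K}\sum_{k=1}^m(c_k'')^2\Big]\le\varepsilon^2\Big\{3nE\sigma^2(Z)+\frac{(nE\ell(Z))^2}m\Big\}\le C\varepsilon^{2-\alpha}+o(1). \tag{9}$$

The $U_i$ are distinct and nonzero. By Step 1, with probability tending to one the large products have distinct lags, none of which equals a given fixed $k$. Hence $b^{-2}\sum(c_k')^2$ and its weighted version converge, jointly with $c_0/a_n^2$, to the series $S$ and $S^*$ restricted to $(\Gamma_i')^{-1/\alpha}>\varepsilon$. Apply the triangle inequality in $\mathbb R^m$ and eqn. (9), and let $\varepsilon\to0$ and $K\to\infty$. This proves the first and last assertions.

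*Step 4: the fourth moment.* Take $\varepsilon=1$. By Step 1, $\sum_k|c_k'|=O_p(b)$. By Fubini's theorem it is then enough to show that $EW^4=O(1)$, uniformly over real weights $|w_{st}|\le1$, where $W=\sum_{\mathcal E}w_{st}h(Z_s,Z_t)$.

Use the Hoeffding decomposition

$$h(x,y)=h_0+h_1(x)+h_1(y)+h_2(x,y),\qquad h_0=\frac{E\ell(Z)}m,\quad h_1=\frac{\ell-E\ell(Z)}m,$$

in which $Eh_2(x,Z)=0$. By eqn. (8), the constant part of $W$ is $O(1)$. The linear part is a sum of independent, centred, uniformly bounded variables with bounded total variance, so its fourth moment is bounded. Also

$$|h_2|\le4,\qquad Eh_2^2=O(1/(nm)),\qquad\sup_xEh_2(x,Z)^2=O(1/m).$$

In the fourth moment of the remaining part, four edges contribute only if no vertex has degree one. There are three cases.

- *Two vertices.* One edge occurs four times. There are $O(nm)$ terms, each $O(1/(nm))$.
- *Three vertices.* The edges form two adjacent double edges, or a triangle with one edge doubled. There are $O(nm^2)$ terms. Condition on the ends of a double edge and apply the Cauchy–Schwarz inequality to the third variable. Each term is at most $Eh_2^2\cdot\sup_xEh_2(x,Z)^2=O(1/(nm^2))$ in modulus.
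- *Four vertices.* The edges form two disjoint double edges or a four-cycle. There are $O(n^2m^2)$ terms. Split the edges into two disjoint pairs, each covering all four vertices. By the Cauchy–Schwarz inequality each term is at most $(Eh_2^2)^2$ in modulus.

Each case contributes $O(1)$. $\Box$

### *A.3 Small Eigenvalues*

In this subsection $m\le n-1$ is arbitrary. Put

$$J(\omega)=\sum_{t=1}^nZ_te^{\mathrm it\omega},\qquad e_n(\omega)=\sum_{t=1}^ne^{\mathrm it\omega},\qquad f=|J|^2/c_0 .$$

Recall that $\|e_n\|_1=O(\log n)$ and $\|e_n\|_v\le n^{1-1/v}$ for $v\ge2$. Let $J^K$ be the transform of $Z_t1\{|Z_t|\le Ka_n\}$. Its mean is $O(a_n/n)e_n$ by eqn. (1). Rosenthal's inequality and eqn. (2) give $\sup_\omega E|J^K(\omega)|^2=O(a_n^2)$ and

$$\limsup a_n^{-v}E\|J^K\|_v^v\le C_v\big(K^{(2-\alpha)v/2}+K^{v-\alpha}\big),\qquad K>0,\quad 2\le v<\infty. \tag{10}$$

Since $J=J^K$ on $\Omega_K$,

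$$\|J\|_v=O_p(a_n),\qquad J(0)=O_p(a_n),\qquad\|Je_n\|_1=O_p(a_n\log n). \tag{11}$$

To cover residuals as well, call a real series $Y_1,\ldots,Y_n$, which may depend on $n$, *admissible* if its transform can be written as

$$J_Y=\psi J+\Delta+\zeta e_n,\qquad\|\psi-1\|_\infty=o_p(1),\quad\|\Delta\|_\infty=O_p(a_n/\sqrt n),\quad\zeta=O_p(a_n/n). \tag{12}$$

Here $\psi,\Delta$ are random functions and $\zeta$ is a random scalar, equal to zero if $\alpha\le1$. The series $Z$ itself is admissible. Quantities computed from $Y$ carry the label $Y$. By eqn. (11), $\|J_Y-J\|_v=o_p(a_n)$, so

$$c_0^Y/c_0\to_p1,\qquad\|f_Y-f\|_v\to_p0\quad(v<\infty). \tag{13}$$

Let $T(u)$ be the Toeplitz matrix of order $m+1$ with symbol $u$, and let $\tau$ be the trace divided by $m+1$. Thus $\mathbf R_m=T(f)$. Identifying a vector $x$ with a polynomial of degree at most $m$ in $e^{\mathrm i\omega}$, we have $x^*T(u)x=\int u|x|^2d\lambda$. For real $u$ and convex $\Phi$ we use the classical inequality

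$$\tau\,\Phi(T(u))\le\int\Phi(u)\,d\lambda. \tag{14}$$

To see it, apply Jensen's inequality to each eigenvalue $\int u|x_j|^2d\lambda$, and note that orthonormal eigenvectors satisfy $\sum_j|x_j(\omega)|^2=m+1$.

**LEMMA 3.** *For admissible $Y$ and any sequence $m\le n-1$, $\ \tau\,(\mathbf R_m^Y)^{-1/2}=O_p(1)$.*

*Proof. Step 1: a small-ball estimate.* Let $\varphi$ be the characteristic function of $Z$. Restrict the following expectation to the event $\{1<|sZ_1|\le2,\ |sZ_2|\le1/2\}$. For small $s\ne0$ this gives

$$1-|\varphi(s)|^2=E\{1-\cos s(Z_1-Z_2)\}\ge C'\bar F(1/|s|).$$

If $|\sin\omega|\ge2/n$, then $\sum_{t\le n}\cos^2(t\omega-\vartheta)\ge n/4$ for every $\vartheta$. At least $n/8$ of these cosines therefore exceed $1/3$ in modulus. Regard $J(\omega)/a_n$ as a vector in $\mathbb R^2$, and note that $a_n/\sqrt n\to\infty$. For $1\le|\xi|\le\sqrt n$, the modulus of its characteristic function at $\xi$ is at most

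$$\exp\{-C'n\bar F(3a_n/|\xi|)\}\le\exp(-C'|\xi|^{\alpha/2}),$$

by Potter's bounds. The inequality of Esseen (1968) states that a random vector $X$ in $\mathbb R^2$ satisfies $P(|X|\le u)\le Cu^2\int_{|\xi|\le1/u}|Ee^{\mathrm i\xi\cdot X}|d\xi$. Therefore

$$P(|J(\omega)|\le ua_n)\le Cu^2,\qquad u\ge n^{-1/2},\quad|\sin\omega|\ge2/n. \tag{15}$$

*Step 2: level sets.* Let $G=|J_Y|^2/a_n^2$. By eqn. (12), for a large constant $L\ge1$ there is an event of probability close to one on which

$$\{G\le u^2\}\subset\{|J|\le La_n(2u+|e_n|/n)\}\qquad\text{for all }u\ge n^{-1/2}.$$

The frequencies excluded from eqn. (15) have measure $O(1/n)$, and $\|e_n/n\|_2^2=1/n$. The set on the right thus has expected measure at most $CL^2u^2$. Markov's inequality gives

$$\lambda\{G\le1/n\}=O_p(1/n),\qquad\int(G+1/n)^{-1/2}d\lambda\le1+\int_1^{\sqrt n}\lambda\{G\le s^{-2}\}\,ds=O_p(1). \tag{16}$$

*Step 3: from level sets to eigenvalues.* We use the Remez inequality on the circle (Tikhonov and Yuditskii, 2020) in the following form. If a polynomial of degree at most $n$ has modulus at most one outside a set of $\lambda$-measure $s\le1/2$, then its modulus is at most $e^{Cns}$ on the whole circle.

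Suppose that $H=\{G\le1/n\}$ has measure at most $K/n$. Let $x$ be a unit vector and put $y=\int_{H^c}|x|^2d\lambda>0$. Then $|x|^2\le ny$ outside a set of measure $(K+1)/n$, so $\|x\|_\infty^2\le nye^{C(K+1)}$ for large $n$. It follows that

$$1=\int|x|^2d\lambda\le y\,(1+Ke^{C(K+1)})=:C_Ky.$$

Hence $x^*T(G)x\ge y/n\ge1/(nC_K)$. Each eigenvalue of $T(G+1/n)$ is therefore at most $1+C_K$ times the corresponding eigenvalue of $T(G)$. By eqn. (14),

$$\tau\,T(G)^{-1/2}\le(1+C_K)^{1/2}\int(G+1/n)^{-1/2}d\lambda .$$

The lemma follows from eqn. (16), since $\mathbf R_m^Y=(a_n^2/c_0^Y)T(G)$ and $c_0^Y=O_p(a_n^2)$. $\Box$

### *A.4 Expansion of the Determinant*

Considering $x\ge1/2$ and $x<1/2$ separately, we have

$$|\log x-(x-1)+\tfrac12(x-1)^2|\le C|x-1|^3(1+x^{-1/8}),\qquad x>0.$$

The matrix $\mathbf R_m-\mathbf I=T(2\operatorname{Re}g)$ has trace zero, and its square has trace $2m\Sigma_m$. By eqn. (14), $\tau(\mathbf R_m-\mathbf I)^4\le16\|g\|_4^4$. Averaging over the eigenvalues and using Hölder's inequality gives

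$$\Big|\frac1m\log\det\mathbf R_m+\Sigma_m\Big|\le C\|g\|_4^3\,\big(1+\tau\,\mathbf R_m^{-1/2}\big)^{1/4}. \tag{17}$$

This bound is deterministic and holds for every nonzero series. By Lemmas 2 and 3 its right side is $O_p(\delta^3)$, while $\Sigma_m=O_p(\delta^2)$. Thus $D_m=\Sigma_m+O_p(\delta^3)$, and Theorem 1 follows from Lemmas 1 and 2. $\Box$

## APPENDIX B: PROOFS OF THEOREM 2 AND COROLLARY 1

### *B.1 Proof of Theorem 2*

We prove the theorem for any admissible $Y$. Let $t_1,t_2,\ldots$ be the times at which $|Z_t|>\eta a_n$, in decreasing order of $|Z_t|$, and put

$$f_\eta=|J-J^\eta|^2/c_0=c_0^{-1}\sum_{i,j}Z_{t_i}Z_{t_j}e^{\mathrm i(t_i-t_j)\omega}.$$

Then $T(f_\eta)$ is a linear combination of truncated shift matrices. A product of such matrices has trace zero unless the shifts sum to zero. In that case its trace is $(m+1-R)_+$, where $R$ is the range of the partial sums of the shifts.

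Take a Skorokhod representation of the convergence in §2. The $U_i$ are almost surely linearly independent over the rationals. So, for fixed $k$ and large $n$, $\sum_{l\le k}(t_{i_l}-t_{j_l})=0$ holds exactly when $\mathbf i\sim\mathbf j$. For such tuples the signs of the observations cancel, and the coefficient tends to $V_{i_1}\cdots V_{i_k}$. Hence $\tau T(f_\eta)^k$ converges to the sum in eqn. (6) restricted to indices with $\Gamma_i^{-1/\alpha}>\eta$.

The differences $|t_i-t_j|$, $i<j$, are eventually distinct. The sum of squares of the Fourier coefficients of $f_\eta$ at $1,\ldots,m$ therefore converges to the same restriction of the stated limit of $Q_m$. As $\eta\to0$, all the restricted sums increase to the full sums.

By eqn. (14) and the triangle inequality for Schatten norms,

$$\big|(\tau T(f_Y)^k)^{1/k}-(\tau T(f_\eta)^k)^{1/k}\big|\le\|f_Y-f_\eta\|_k\le o_p(1)+\|J^\eta\|_{2k}(2\|J\|_{2k}+\|J^\eta\|_{2k})/c_0 .$$

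By eqns. (10) and (11), this tends to zero in probability as $n\to\infty$ and then $\eta\to0$. The error in $(Q_m^Y)^{1/2}$ is likewise at most $\|f_Y-f_\eta\|_2$. Thus $Q_m^Y$ and all moments of the eigenvalue distribution $\Lambda^{(n)}$ of $\mathbf R_m^Y$ converge jointly to the stated limits.

Since $\sum V_i=1$, we have $M_k(c)\le k!$, so these moments determine a unique measure $\Lambda_c$ on $[0,\infty)$. The method of moments, applied on a Skorokhod representation, gives $\Lambda^{(n)}\Rightarrow\Lambda_c$ jointly with $Q_m^Y$.

The map $\Lambda\mapsto\int x^{-1/2}d\Lambda$ is lower semicontinuous, so Lemma 3 implies $\int x^{-1/2}d\Lambda_c<\infty$ almost surely. Truncating $\log x$ to $[-L,L]$ changes it by at most $Ce^{-L/4}(x+x^{-1/2})$. All the measures have mean one, so a second use of Lemma 3 gives

$$\frac1{m+1}\log\det\mathbf R_m^Y=\int\log x\,d\Lambda^{(n)}\Rightarrow\int\log x\,d\Lambda_c>-\infty,$$

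again jointly with $Q_m^Y$. Finally, $M_2(c)=1+2\sum_{i<j}V_iV_j(1-|U_i-U_j|/c)_+>1$ almost surely. So $\Lambda_c$ is not a point mass, and the last integral is negative by Jensen's inequality. $\Box$

### *B.2 Proof of Corollary 1*

Passing to subsequences, it suffices to treat three cases. If $m$ is constant, both distances tend to zero by eqn. (4), since $L_m$ has a continuous law.

In the other two cases $m\to\infty$, and we divide all variables by $m^{2/\alpha}$. Eqn. (3), applied to $S_1,\ldots,S_m$, gives $m^{-2/\alpha}L_m\Rightarrow S^*/S_0^2$. This law is continuous, concentrated on $(0,\infty)$ and unbounded.

Suppose that $m/n\to0$ and $\log m/\log n\to\gamma\in[0,1]$. By Theorem 1 the statistic in (b) converges to $S^*/S_0^2$, and that in (a) to $(1-\gamma)^{2/\alpha}S^*/S_0^2$. The latter has the law of $S^*/S_0^2$ only if $\gamma=0$.

Suppose that $m/n\to c>0$. As $0\le D_m\le1$, the statistic in (a) tends to zero, and that in (b) is bounded by a constant if $c<1$. If $c=1$, the statistic in (b) tends to infinity in probability by Theorem 2. Neither distance tends to zero. $\Box$

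## APPENDIX C: PROOFS OF THEOREMS 3, 4 AND 5

### *C.1 A Perturbation Lemma and Theorem 3*

**LEMMA 4.** *Let $m\to\infty$ and $m/n\to0$, and let $d(\omega)=\sum_{j=1}^qd_je^{\mathrm ij\omega}$ have fixed real coefficients. Suppose that $Y$ is admissible, with $\|\psi-1-\delta d\|_\infty=o_p(\delta)$ and $\|\Delta\|_8=o_p(b/a_n)$. Then $Q_m^Y-Q_m$ and $D_m^Y-D_m$ both equal $\delta^2\sum_jd_j^2+o_p(\delta^2)$.*

*Proof.* Let $\Pi$ be the projection on the frequencies $1,\ldots,m$, so that $c_0g=\Pi|J|^2$. The theorem of M. Riesz gives $\|\Pi u\|_4\le C\|u\|_4$ uniformly in $m$. The Hausdorff–Young inequality gives $\|\Pi u\|_4\le m^{3/4}\|u\|_1$. Write

$$|J_Y|^2=|\psi J|^2+u_1+u_2,\qquad u_1=|\psi J+\Delta|^2-|\psi J|^2 .$$

By eqn. (11),

$$\big\||\psi J|^2-(1+2\delta\operatorname{Re}d)|J|^2\big\|_4=o_p(\delta)\|J\|_8^2=o_p(b),$$

$$\|u_1\|_4\le\|\Delta\|_8(2\|\psi J\|_8+\|\Delta\|_8)=o_p(b),$$

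$$\|u_2\|_1\le2|\zeta|\,\|(\psi J+\Delta)e_n\|_1+n|\zeta|^2=O_p(a_n^2n^{-1}\log n).$$

If $\alpha\le1$, then $u_2=0$. Otherwise choose $\gamma$ with $\max(3/4,1/\alpha)<\gamma<1$. Lemma 1 and Potter's bounds give $\delta\ge a_m/a_n\ge C'(m/n)^\gamma$ for large $n$. Hence $\|\Pi u_2\|_4/b=O_p(n^{\gamma-1}\log n)=o_p(1)$.

Dividing by $c_0^Y$ and using eqn. (13) and Lemma 2, we obtain

$$\|g_Y-g-\delta\,\Pi(2f\operatorname{Re}d)\|_4=o_p(\delta).$$

As $\|f\|_4=O_p(1)$, it follows that $\|g_Y\|_4=O_p(\delta)$. Eqn. (17) and Lemma 3 then give $D_m^Y=\Sigma_m^Y+O_p(\delta^3)$.

Next, $\|\Pi(2f\operatorname{Re}d)-d\|_2\le CQ_{m+q}^{1/2}=o_p(1)$, by Theorem 1 with $m+q$ lags. So $\|g_Y-g-\delta d\|_2=o_p(\delta)$. Expand the squares in $Q_m^Y$ and $\Sigma_m^Y$. The cross terms $\delta d_kr_k$, $k\le q$, are $o_p(\delta^2)$ by Lemma 2, and the weights at these lags tend to one. $\Box$

The series in Theorem 3 has transform $(1+\delta d)J+\Delta$, where $\Delta$ consists of a fixed number of boundary terms and $\|\Delta\|_\infty=O_p(1)$. Both $a_n/\sqrt n$ and $b/a_n$ tend to infinity. Theorem 3 therefore follows from Lemma 4 and Theorem 1. $\Box$

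### *C.2 Proof of Theorem 4*

With probability tending to one, $\hat\beta$ lies in a neighbourhood of $\beta$ on which $|\hat\theta|$ is bounded below on a fixed disc of radius greater than one. The Taylor coefficients of $\hat\phi/\hat\theta$ are then bounded by $C\varrho^j$ for some $\varrho<1$, and

$$|\hat Z_t|\le C\sum_{j\ge0}\varrho^j\big(|X_{t-j}-\mu|+|\hat\mu-\mu|\big).$$

By stationarity, $\hat Z_{n-j}=O_p(1)$ for each fixed $j$.

Let $J_X$ be the transform of $X_t-\mu$, and evaluate all polynomials at $z=e^{\mathrm i\omega}$. Multiply the model equation and the residual recursion by $z^t$ and sum over $1\le t\le n$. This gives

$$\phi J_X=\theta J+O_p(1),\qquad\hat\theta J_{\hat Z}=\hat\phi\,\{J_X-(\hat\mu-\mu)e_n\}+O_p(1).$$

The errors consist of a fixed number of boundary terms, so they are uniform in $\omega$. Since $|(z-1)e_n|\le2$, replacing $(\hat\phi/\hat\theta)(z)e_n$ by $(\hat\phi/\hat\theta)(1)e_n$ also costs $O_p(1)$. Thus eqn. (12) holds for the residuals, with

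$$\psi=\frac{\hat\phi\,\theta}{\hat\theta\,\phi},\qquad\|\psi-1\|_\infty=O_p(|\hat\beta-\beta|),\qquad\|\Delta\|_\infty=O_p(1),\qquad\zeta=-(\hat\mu-\mu)\frac{\hat\phi(1)}{\hat\theta(1)}. \tag{18}$$

Part (a) follows from Lemma 4 with $d=0$, and part (b) from §B.1. $\Box$

### *C.3 Proof of Theorem 5*

We give the argument for $D_m$. That for $Q_m$ is the same, with $S$ in place of $S^*$. Let $\pi$ be a uniform permutation independent of the data. The series $Z^\pi_t=Z_{\pi(t)}$ is again IID.

*Step 1: permuted residuals and permuted innovations.* Put $y_t=\hat Z_t-Z_t-\zeta$, whose transform is $(\psi-1)J+\Delta$. By eqns. (11) and (18),

$$s_n:=\Big(\sum_ty_t^2\Big)^{1/2}+\Big|\sum_ty_t\Big|=O_p(a_n|\hat\beta-\beta|+1).$$

Hence $s_n=o_p(b/a_n)$, and $s_n=O_p(a_nn^{-\gamma'})$ for some $\gamma'>1/2$.

Given the data, the $v$-th absolute moment of $\sum_tw_ty_{\pi(t)}$, $v\ge2$, is convex in $w\in[0,1]^n$. It is therefore largest at a vertex of the cube, where the sum is that of a sample drawn without replacement. By Theorem 4 of Hoeffding (1963), sampling with replacement can only increase the mean of a convex function of the sum. Rosenthal's inequality now bounds the moment by $C_vs_n^v$.

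Apply this to the positive and negative parts of $\cos t\omega$ and $\sin t\omega$. The transform $\Delta^\pi$ of $y_{\pi(t)}$ then satisfies $\|\Delta^\pi\|_v=O_p(s_n)$ for every finite $v$. For $v$ large, Nikolskii's inequality gives

$$\|\Delta^\pi\|_\infty\le C_vn^{1/v}\|\Delta^\pi\|_v=O_p(a_n/\sqrt n).$$

So Lemma 4 applies to $\hat Z^\pi$ relative to $Z^\pi$, with $\psi=1$ and $d=0$. It yields

$$D_m(\hat Z^\pi)-D_m(Z^\pi)=o_p(\delta^2). \tag{19}$$

*Step 2: no ties in the limit.* The graphs $\mathcal E$ and $\pi\mathcal E$ share on average $|\mathcal E|^2/\binom n2=O(m^2)=o(nm)$ edges. By Lemma 1, with probability tending to one no shared edge carries a product exceeding $\varepsilon b$ in modulus. Delete these edges and condition on $\pi$. Step 1 of Lemma 2 applies to the union of the two graphs, whose degrees are at most $4m$, with a separate mark space for each graph. Together with eqns. (9) and (17), it gives

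$$\delta^{-2}\big(D_m(Z),D_m(Z^\pi)\big)\Rightarrow(S^*,S^{**})/S_0^2,$$

where $S^{**}$ is an independent copy of $S^*$. The two coordinates are almost surely different.

*Step 3: ranks.* The variables $D_m(Z),D_m(Z^{\pi_1}),\ldots,D_m(Z^{\pi_N})$ are exchangeable. By Step 2, eqn. (19) and Theorem 4(a), with probability tending to one they are distinct and are ordered in the same way as their residual versions. The rank of $\hat D_m$ is therefore asymptotically uniform. $\Box$
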